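\documentclass[journal,10pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{\huge A Short Proof of Virus Eradication over Slowly Varying Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A virus that would die out on every snapshot of a changing contact network may still survive on the network itself. Par\'e, Beck, and Nedi\'c showed that this does not happen when the network changes slowly, either at each instant or on average, even if the graph is directed and the rates are heterogeneous. Their proof solves and differentiates a family of Lyapunov equations. We obtain the theorem, with the same explicit threshold, from a single Gr\"onwall estimate on a suitably chosen time window. The two slowness conditions are treated together, and the estimate applies directly to the nonlinear model. It also enlarges the admissible average rate of change, and shows that it is enough to limit how fast links weaken.
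\end{abstract}

\section{Introduction}

Network models of susceptible-infected-susceptible (SIS) epidemics go back at least to Lajmanovich and Yorke \cite{ly}. In Van Mieghem, {\em et al.} \cite{vm}, equations of the same form are derived as a mean field approximation of a Markov chain. On a static graph, the infection decays exponentially to the disease free equilibrium (DFE) whenever the linearization at the DFE is Hurwitz. On a time--varying directed graph, being Hurwitz at each instant is not enough.

In Par\'e, {\em et al.} \cite[Theorem 2]{pbn}, the DFE is shown to be globally exponentially stable (GES) for heterogeneous viruses on directed graphs, provided the rate of change of the network is either below an explicit threshold or small on average. This is the main result of that paper, and the one we reprove. Its proof follows Ioannou and Sun \cite[Theorem 3.4.11]{is}, and ultimately Desoer \cite{desoer}: one solves a Lyapunov equation at each time and estimates how fast the solution moves. In Gao, {\em et al.} \cite{gao} and Liu \cite{liu}, this construction is extended to linear systems with jumps and with unstable snapshots. The discrete time epidemic results in \cite{pgsj,gwpu} rest on it as well.

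A second classical approach to slow variation is to freeze the system matrix on an interval and treat the remainder as a perturbation. This is the earlier work closest to ours. In Coppel \cite{coppel} and in Hill and Ilchmann \cite{hi}, decay estimates are given in terms of a Lipschitz constant for the matrix and a single exponential bound shared by all the frozen systems. In Solo \cite{solo}, the frozen eigenvalues are required to be stable only on average. The theorem in \cite{pbn} supplies different data. Its exponential bound changes with the freezing time, and its averaged condition provides no Lipschitz constant.

We borrow the freezing estimate, and we finish with a first-maximum argument of the kind used for delay inequalities \cite{halanay}. Our contribution consists of two choices, which we have not seen used for this purpose: 1) the length of the window is inversely proportional to the overshoot of the frozen system and does not depend on the rate of change, which gives the threshold of \cite{pbn} under both slowness conditions at once; and 2) the matrix is frozen at the right end of the window and the remainder is bounded from one side only, so that all unwanted terms can be dropped by their sign.

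After fixing notation, we recall the model in Section \ref{sec:model} and prove the theorem in Section \ref{sec:stab}. Section \ref{sec:ext} compares the proof with earlier ones and records a corollary. Section \ref{sec:con} concludes. No result of \cite{pbn} is used, and statements from it are quoted from the 2016 arXiv version.

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm and the matrix norm it induces, and $s_1(F)$ for the largest real part of an eigenvalue of $F$. Inequalities between vectors or matrices are entrywise, so $0\leq x\leq z$ implies $\|x\|\leq\|z\|$. A matrix $F$ is {\em Metzler} if its off-diagonal entries are non-negative. In that case $F+dI\geq0$ for large $d$, and so $e^{\tau F}=e^{-d\tau}e^{\tau(F+dI)}\geq0$ for $\tau\geq0$.

We use Gr\"onwall's inequality in the following form. If $u$ is continuous, $k_1\geq0$, and $u(s)\leq k_0+k_1\int_{t'}^s u(\sigma)d\sigma$ for all $s\in[t',t]$, then $u(t)\leq k_0e^{k_1(t-t')}$.

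\section{The Virus Model}\label{sec:model}

There are $n$ agents. Agent $i$ has infection level $p_i(t)$, infection rate $\beta_i\geq0$, and healing rate $\delta_i\geq0$. It is exposed to agent $j$ with a weight $a_{ij}(t)\geq0$ that is continuous in $t$. The dynamics are
\begin{equation}\label{eq:model}
\dot p_i(t)=(1-p_i(t))\beta_i\sum_{j=1}^n a_{ij}(t)p_j(t)-\delta_ip_i(t).
\end{equation}
Let $A(t)=[a_{ij}(t)]$, $B=diag(\beta_i)$, $D=diag(\delta_i)$, and $P(t)=diag(p_i(t))$. Then \eqref{eq:model} reads
\begin{equation*}
\dot p=M(t)p-P(t)BA(t)p,\qquad M(t):=BA(t)-D,
\end{equation*}
and each $M(t)$ is Metzler. As in \cite{pbn}, initial states are non-negative. The DFE, $p=0$, is GES if there are $C,\eta>0$ such that $\|p(t)\|\leq Ce^{-\eta(t-t_0)}\|p(t_0)\|$ whenever $t\geq t_0\geq0$ and $p(t_0)\geq0$.

The following facts are standard. We include a proof to keep the paper self-contained.

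\begin{lemma}\label{lem:pos}
Suppose $\|M(t)\|\leq L$ for all $t$, and $p(t_0)\geq0$. Then the solution of \eqref{eq:model} exists for all $t\geq t_0$ and satisfies
\begin{equation}\label{eq:basic}
p(t)\geq0,\qquad \dot p(t)\leq M(t)p(t),\qquad \|p(t)\|\leq e^{L(t-t_0)}\|p(t_0)\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $q_i=\min(p_i,0)$. Then $q_i(1-p_i)\leq0$ and $p_j\geq q_j$. So on any compact interval of existence there is a constant $K$ with
\begin{equation*}
\frac12\frac{d}{dt}\|q\|^2=\sum_i q_i\dot p_i\leq\sum_{i,j}(1-p_i)\beta_ia_{ij}\,q_iq_j\leq K\|q\|^2.
\end{equation*}
Since $q(t_0)=0$, it follows that $q=0$, that is, $p\geq0$. Hence $PBAp\geq0$ and $\dot p\leq Mp$. Finally, $\frac{d}{dt}\|p\|^2\leq2p^TMp\leq2L\|p\|^2$, which gives the last bound and excludes blow-up.
\end{proof}

\section{Stability Analysis of the Slowly Varying Model}\label{sec:stab}

We first recall the constant that measures the stability of the snapshots, denoted $\gamma_1$ in \cite{pbn}. We then prove one estimate and read off the theorem.

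\begin{definition}\label{def:gam}
Suppose that for each $t\geq0$ there are numbers $c(t),\lambda(t)>0$ with
\begin{equation}\label{eq:frozen}
\|e^{\tau M(t)}\|\leq c(t)e^{-\lambda(t)\tau}\quad\text{for all }\tau\geq0.
\end{equation}
Set
\begin{equation*}
\gamma:=\sup_{t\geq0}\int_0^\infty c(t)^2e^{-2\lambda(t)\tau}d\tau=\sup_{t\geq0}\frac{c(t)^2}{2\lambda(t)}.
\end{equation*}
\end{definition}

Taking $\tau=0$ shows that $c(t)\geq1$. We do not assume that $c(\cdot)$ or $\lambda(\cdot)$ is bounded or continuous.

\begin{lemma}\label{lem:main}
Suppose $A(t)$ is continuously differentiable, $\|M(t)\|\leq L$ for all $t$, and $\gamma$ is finite. Let $G(t)$ be any continuous matrix function with $G(t)\leq\dot M(t)$. If $p(t_0)\geq0$, then for all $t\geq t_0$,
\begin{equation}\label{eq:main}
y(t):=\|p(t)\|\exp\left(\frac{t-t_0}{2\gamma}-\gamma\int_{t_0}^t\|G(s)\|ds\right)\leq e^{L\gamma+1/2}\|p(t_0)\|.
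\end{equation}
\end{lemma}
\begin{proof}
We show that $y$ cannot reach a new maximum from time $t_0+\gamma$ on. Fix $t\geq t_0+\gamma$ and put
\begin{equation*}
F=M(t),\quad c=c(t),\quad \ell=\frac{c^2}{2\gamma},\quad h=\frac{\gamma}{c},\quad t'=t-h,\quad r=\int_{t'}^t\|G(s)\|ds.
\end{equation*}
Then $t_0\leq t'<t$. Also $\ell\leq\lambda(t)$, so $\|e^{\tau F}\|\leq ce^{-\ell\tau}$ for $\tau\geq0$.

For $s\in[t',t]$ let $R(s)=-\int_s^tG(\sigma)d\sigma$. Then $\|R(s)\|\leq r$, and $G\leq\dot M$ gives $M(s)\leq F+R(s)$. By \eqref{eq:basic}, $\dot p-Fp\leq Rp$ on $[t',t]$. Since $e^{\tau F}\geq0$, variation of constants yields
\begin{equation*}
0\leq p(s)\leq e^{(s-t')F}p(t')+\int_{t'}^se^{(s-\sigma)F}R(\sigma)p(\sigma)d\sigma.
\end{equation*}
Taking norms, $u(s)=e^{\ell(s-t')}\|p(s)\|$ satisfies $u(s)\leq c\,u(t')+cr\int_{t'}^su(\sigma)d\sigma$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:window}
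\|p(t)\|\leq c\,e^{-\ell h+chr}\|p(t')\|=c\,e^{-c/2+\gamma r}\|p(t')\|.
\end{equation}
From $t'$ to $t$, the exponential weight in \eqref{eq:main} is multiplied by $e^{1/(2c)-\gamma r}$. The terms in $r$ cancel, leaving
\begin{equation}\label{eq:back}
y(t)\leq c\,e^{-(c-1/c)/2}\,y(t')\leq y(t'),
\end{equation}
where the second inequality is $\theta\leq\sinh\theta$ for $\theta=\ln c\geq0$.

Now take any $t_1\geq t_0$. By \eqref{eq:back}, the earliest time at which the continuous function $y$ attains its maximum over $[t_0,t_1]$ is less than $t_0+\gamma$. At such a time, $y\leq e^{L\gamma+1/2}\|p(t_0)\|$ by \eqref{eq:basic}.
\end{proof}

\begin{theorem}[{cf. \cite[Theorem 2]{pbn}}]\label{thm:main}
Suppose that in \eqref{eq:model} the matrix $A(t)$ is continuously differentiable, $\|BA(t)-D\|\leq L$ for all $t$, and $\gamma$ is finite. Let $G$ be either of the functions $B\dot A-D$ and $B\dot A$. Assume one of the following:
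\begin{enumerate}
\item $\sup_{t\geq0}\|G(t)\|<\frac{1}{2\gamma^2}$;
\item there are $\alpha\geq0$ and $\mu<\frac{1}{2\gamma^2}$ such that $\int_t^{t+T}\|G(s)\|ds\leq\mu T+\alpha$ for all $t,T\geq0$.
\end{enumerate}
Then the DFE is GES.
\end{theorem}
\begin{proof}
Condition 1) implies condition 2) with $\alpha=0$ and $\mu=\sup_t\|G(t)\|$. Since $\dot M=B\dot A$ and $D\geq0$, both choices of $G$ satisfy $G\leq\dot M$. Lemma \ref{lem:main} gives
\begin{equation*}
\|p(t)\|\leq e^{(L+\alpha)\gamma+1/2}\,e^{-\eta(t-t_0)}\|p(t_0)\|,\qquad \eta=\frac{1}{2\gamma}-\gamma\mu>0.\qedhere
\end{equation*}
\end{proof}

\begin{remark}
The statement in \cite{pbn} is the case $G=B\dot A-D$, with $\mu$ required only to be sufficiently small. It also assumes $\sup_ts_1(M(t))<0$, which is automatic because $s_1(M(t))\leq-\lambda(t)\leq-1/(2\gamma)$.

The proof in \cite{pbn} uses $B\dot A-D$ as the derivative of $BA-D$, although that derivative is $B\dot A$. Neither norm dominates the other. For $n=3$ and $D=I$, the pair $(\|B\dot A\|,\|B\dot A-D\|)$ equals $(0,1)$ if $\dot A=0$, and equals $(4,3)$ if $B\dot A$ has zero diagonal and all other entries $2$. Theorem \ref{thm:main} proves both the printed version and the version with the true derivative.
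\end{remark}

\begin{remark}
In \cite[Definition 1]{pbn}, the bound \eqref{eq:frozen} is misprinted as $\|M(t)\|\leq c(t)e^{-\lambda(t)t}$. The integral inequality stated in that definition shows that \eqref{eq:frozen} is meant. No case is lost by this reading. The misprinted bound would give $\|M(t)\|^2\leq2\gamma\lambda(t)e^{-2\lambda(t)t}\leq\gamma/t$, which is incompatible with $\sup_ts_1(M(t))<0$.
\end{remark}

\section{Comparison and Extensions}\label{sec:ext}

\subsection{Comparison: Lyapunov Equation Proofs}

The proof in \cite{pbn} has five stages. It solves $QM+M^TQ=-I$ at each time. It bounds $Q(t)$ from above and below. It differentiates the equation and solves a second Lyapunov equation to bound $\dot Q$. It treats the two slowness conditions separately. Lastly, it passes from the linear system to the nonlinear one by comparing solutions. The proof above needs none of these stages, and it constructs no auxiliary matrix equation or trajectory.

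Under condition 1), the two arguments give the same threshold and the same rate $\eta$. Under condition 2), the argument in \cite{pbn} requires $\mu<1/(4L\gamma^3)$, and a bound of this form also appears in \cite{gao,liu}. Our range for $\mu$ is larger by the factor $2L\gamma$, which is at least $1$ because $1/(2\gamma)\leq-s_1(M(t))\leq L$.

The Lyapunov argument keeps two advantages, neither of which enters the statement of the theorem. Its transient factor is $\sqrt{2L\gamma}$ where ours is $e^{L\gamma+1/2}$, and it uses \eqref{eq:frozen} only through the consequence $\|Q(t)\|\leq\gamma$.

\subsection{Comparison: Freezing Proofs}

The inequality in \eqref{eq:window}, for a general $h$, is the classical perturbation bound, applied here to a differential inequality. In the classical argument \cite{coppel}, one divides time into windows, multiplies the resulting bounds, and tunes the window length to the Lipschitz constant of $M$. That argument does not apply as it stands to Theorem \ref{thm:main}. Under condition 2) there may be no Lipschitz constant. Moreover, replacing $c(t)$ and $\lambda(t)$ by their worst values can make $c^2/(2\lambda)$ arbitrarily larger than $\gamma$, or infinite.

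With $h=\gamma/c(t)$, the variation $r$ enters \eqref{eq:window} with the same coefficient $\gamma$ at every freezing time, and \eqref{eq:back} absorbs the overshoot however large it is. There is then no partition to build and no parameter to optimize, and windows of large and small variation need not be distinguished.

\subsection{One-Sided Variation}

Lemma \ref{lem:main} asks only for a lower bound on $\dot M$. Let $W(t)$ be the matrix with entries $\max(-\beta_i\dot a_{ij}(t),0)$, which records how fast the links weaken.

\begin{corollary}
Theorem \ref{thm:main} remains true with $G=-W$.
\end{corollary}
\begin{proof}
The function $-W$ is continuous and $-W\leq B\dot A=\dot M$, so the same proof applies.
\end{proof}

\begin{remark}
Lemmas \ref{lem:pos} and \ref{lem:main} do not use the constancy of $B$ and $D$. Therefore Theorem \ref{thm:main} also holds for continuously differentiable, non-negative rates $\beta_i(t)$ and $\delta_i(t)$, with $G=\frac{d}{dt}(B(t)A(t)-D(t))$.
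\end{remark}

\section{Conclusion}\label{sec:con}

We have reproved the exponential eradication theorem of \cite{pbn} for heterogeneous viruses on slowly varying directed networks. The proof uses positivity, Gr\"onwall's inequality on one window, and the inequality $\theta\leq\sinh\theta$. It gives the threshold $1/(2\gamma^2)$ for both pointwise and average variation. We have not treated the stochastic models of \cite{pbn}, and we do not claim that this threshold is the best possible.

\end{document}
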